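\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\asize}{asize}
\DeclareMathOperator{\psize}{psize}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Exponential lower bounds on the number of attention heads\\ at finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single attention layer with enough heads can compute any Boolean function of $n$ bits, and most functions need exponentially many heads.
For explicit functions, the known lower bounds are at most linear.
We prove that a layer with a linear readout needs $2^{\Omega(n)}$ heads to compute the inner product modulo two, even if its attention weights have $2^{o(n)}$ bits each.
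The embedding dimension, the value vectors, and the readout coefficients are unrestricted.
Three layers with one head each compute the same function.
This answers two questions of Rajaraman, Sundaram, and Tesfaye at every subexponential weight precision.
For arbitrary real weights the questions remain open, but we show that any much smaller layer is broken by a doubly exponentially small change of its attention scores.
We also characterize the power of one layer: with precision counted on both sides, the number of heads is polynomially equivalent to the sign-rank of the function as a tensor.
\end{abstract}

\section{Introduction}

The heads of an attention layer~\cite{vaswani} work in parallel, and their outputs are added.
The least number of heads with which one layer and a linear readout compute a Boolean function is the \emph{head complexity} of the function.
Rajaraman, Sundaram, and Tesfaye~\cite{rst} showed that it is at most $2^n$ for every function of $n$ bits, and $\Omega(2^n/n^2)$ for almost all of them.

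Much less is known about specific functions.
Parity needs $n$ heads~\cite{hx,rst}, and we know of no superlinear lower bound for an explicit function, even when all parameters have $O(\log n)$ bits.
Two questions are posed in~\cite[Section~6]{rst}.
\begin{enumerate}
\item Does some explicit, natural family of functions have exponential head complexity?
\item Can such a family be computed by $O(1)$ or $O(\log n)$ attention layers with polynomially many heads each?
\end{enumerate}

We answer both questions affirmatively under a weak restriction on precision.
The function is
\[
\IP_n(x) := (-1)^{x_1x_{m+1}+\dots+x_mx_{2m}}, \qquad n=2m .
\]
For some constant $c>0$, one layer needs $2^{cn}$ heads to compute $\IP_n$ if its attention weights have at most $2^{cn}$ bits.
The same holds if its attention scores have at most $cn$ bits, or if it tolerates errors of size $\exp(-2^{cn})$ in the scores (Corollary~\ref{cor:main}).
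In contrast, three heads suffice when they are placed in three successive layers (Theorem~\ref{thm:depth}).
The questions in~\cite{rst} allow arbitrary real parameters, and we do not rule out a small layer that violates all three conditions.

The method also applies to a readout of degree $D$.
Hsu and Xu~\cite{hx} showed that $H$ heads can compute parity exactly when $D\times H\ge n$.
For $\IP_n$, and for layers that tolerate exponentially small errors in the scores, we find that the optimal number of heads satisfies
\[
D\times\log H=\Theta(n)
\]
for all $D$ up to a constant multiple of $n/\log n$.

Finally, Viswanathan, Dimitrov, Rocca, and Sirikonda~\cite{vdrs} ask whether head complexity can be expressed, at least approximately, through a known invariant.
Theorem~\ref{thm:char} does this at finite precision, up to polynomial factors.

\subsection{Related works}

Our starting point is the work of Hsu and Xu~\cite{hx}.
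They write each head as a ratio of affine functions with a positive denominator, as do Kozachinskiy, Steifer, and Wa\l{}\k{e}ga~\cite{ksw}.
Clearing the denominators shows that the number of heads is at least the threshold degree.
This bound needs no assumption on precision, but it cannot exceed $n$.
For a different task, computing a minimum and a maximum with one head, Hsu and Xu use a volume argument to prove that the dimension or the precision must be large.
We combine their representation with a volume argument of this kind.

Lower bounds from communication complexity~\cite{sht,pnp} permit an arbitrary readout.
They bound the product of the number of heads, the dimension, and the precision.
They also cannot exceed the length of the input, because one party can send its whole input.
Amsel, Yehudai, and Bruna~\cite{ayb} prove exponential lower bounds on the number of heads for an approximation problem with real inputs.
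Those bounds concern heads of low rank, and one head of full rank suffices for their target.

The inner product function is a standard hard case for shallow models.
Forster's theorem~\cite{forster} yields exponential lower bounds for depth-two threshold circuits with small bottom weights~\cite{fklmss}.
Martens, Chattopadhyay, Pitassi, and Zemel~\cite{mcpz} use the same function against restricted Boltzmann machines with bounded weights.
Our contribution is to place softmax attention within reach of Forster's theorem, and to prove a converse.

\subsection{Proof techniques}

The first ingredient replaces a head by a short sum of product functions $\prod_j u_j(x_j)$.
We do not clear denominators, since multiplying $H$ of them costs a factor exponential in $H$.
Instead we use their positivity.
A denominator is a sum of $n+1$ positive weights, so it is within a factor $n+1$ of its largest term.
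The inputs on which a given term is largest form a subcube.
On that subcube, the reciprocal of the denominator is close to a short geometric sum.
(This is a simple instance of the low numerical rank of Cauchy matrices~\cite{bt}.)
A trick of Saxena~\cite{saxena} turns the geometric sum into product functions.
We arrange the approximation so that its error is exactly the effect of slightly raising one score.

The second ingredient deals with layers that have no stated tolerance for error.
Their values and readout may be arbitrary real numbers, so their margin may be arbitrarily small.
We therefore choose new coefficients, by the classical argument for threshold gates~\cite{mtt}.
The new coefficients are ratios of determinants.
As in~\cite{hx}, Hadamard's inequality bounds these determinants from above and integrality bounds them from below.
The resulting margin is exponentially small, but the first ingredient pays only for its logarithm.

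For the converse, we reduce product functions to exponentials of small linear forms.
We approximate these with the partial fraction basis that Hsu and Xu use for symmetric functions.

\section{Preliminaries}

Throughout, $n\ge2$, $\log$ has base two, and $C$ denotes an absolute constant that may change between statements.
A real function $F$ \emph{sign-represents} $f\colon\{0,1\}^n\to\{-1,1\}$ if $f(x)F(x)>0$ for all $x$.

\paragraph{Attention.}
The input occupies positions $1,\dots,n$.
Position $0$ holds a fixed query token, and we set $x_0:=0$.
Let $\Gamma:=\{(0,0)\}\cup([n]\times\{0,1\})$.
For $\omega=(j,b)\in\Gamma$, let $\one_\omega(x)$ be the indicator of $x_j=b$.

A \emph{head} has a \emph{score} $s_\omega\in\R$ and a \emph{value} $v_\omega\in\R^d$ for each $\omega\in\Gamma$.
Its \emph{weights} are $w_\omega:=\exp(s_\omega)$.
Its normalizer, attention probabilities, and output are
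\[
Z(x):=\sum_{j=0}^n w_{(j,x_j)},\qquad
\alpha_\omega(x):=\frac{w_\omega\one_\omega(x)}{Z(x)},\qquad
\Att(x):=\sum_{\omega\in\Gamma}\alpha_\omega(x)v_\omega .
\]
A \emph{layer} of $H$ heads \emph{computes} $f$ with a polynomial \emph{readout} $g\colon\R^d\to\R$ if $g(\sum_{h=1}^H\Att^{(h)}(x))$ sign-represents $f$.
A linear readout may have a constant term.

This model allows any embedding of (position, token) pairs, and our lower bounds hold in this generality.
A head is \emph{additive} if $s_{(j,1)}-s_{(j,0)}$ and $v_{(j,1)}-v_{(j,0)}$ do not depend on $j\in[n]$.
This is the case when token and position embeddings are summed.
All heads that we construct are additive.

\paragraph{Precision and stability.}
Let $p$ be a positive integer and let $0<\delta\le1/2$.
\begin{itemize}
\item A layer has \emph{weight precision $p$} if all its weights are integers in $[1,2^p]$.
\item It has \emph{score precision $p$} if all its scores are integer multiples of $2^{-p}$ in $[-2^p,2^p]$.
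\item It computes $f$ \emph{$\delta$-stably} if it computes $f$, with the same values and readout, whenever each score is changed by at most $\delta$.
\end{itemize}
Scaling all weights of a head does not change its output, so rational weights with $p$-bit numerators and denominators amount to weight precision $O(np)$.
In all cases the softmax is evaluated exactly.
Every layer that computes $f$ does so $\delta$-stably for some $\delta>0$.

\paragraph{Attention networks.}
A network with several layers keeps a state $z_j\in\R^d$ at each position $j\in\{0,\dots,n\}$.
Initially $z_j$ is the sum of a position embedding and an embedding of $x_j$.
A head has matrices $W$ and $V$, and contributes to $z_i$ the average of the vectors $Vz_j$ with weights $\exp(\langle z_i,Wz_j\rangle)$.
A layer adds the contributions of its heads to the states.
The output is the sign of a linear function of the final $z_0$.
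There are no feed-forward blocks.
A one-layer network is a special case of the model above.

\paragraph{Product functions and sign-rank.}
A \emph{product function} has the form $\pi(x)=\prod_{j=1}^n u_j(x_j)$ with $u_j\colon\{0,1\}\to\R$.
It has \emph{precision $p$} if all $u_j(b)$ are integers in $[-2^p,2^p]$.
A product of product functions is again a product function.
The \emph{tensor sign-rank} $\rk(f)$ is the least number of product functions whose real span contains a sign-representation of $f$.

Forster~\cite{forster} proved that a real matrix whose entries have the signs of an $N\times N$ Hadamard matrix has rank at least $\sqrt N$.
Index rows by the first half of $x$ and columns by the second half.
Then $\IP_n$ is a Hadamard matrix of order $2^{n/2}$, and a product function is a matrix of rank at most one.
Hence
\begin{equation}\label{eq:forster}
\rk(\IP_n)\ge2^{n/4}.
\end{equation}

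\section{Main results}

\subsection{Lower bounds for one layer}

The first theorem applies to layers with arbitrary real parameters.

\begin{theorem}\label{thm:stable}
If a layer of $H$ heads computes $f$ $\delta$-stably with a readout of degree at most $D$, where $D\ge1$, then
\[
\rk(f)\le\bigl(CHn^4\log(n/\delta)\bigr)^D .
\]
For $f=\IP_n$, it follows that $H\log(n/\delta)\ge2^{n/(4D)}/(Cn^4)$.
\end{theorem}

Appendix~\ref{app:upper} gives a layer of $D\,2^{\lceil n/(2D)\rceil}$ heads that computes $\IP_n$ $\frac12$-stably with a readout of degree $D$.
So the exponent is optimal up to a constant factor.

The second theorem assumes no stability.
It restricts only the weights or the scores.

\begin{theorem}\label{thm:exact}
Suppose a layer of $H$ heads computes $f$ with a linear readout.
\begin{enumerate}
\item[(a)] If it has weight precision $p$, then $\rk(f)\le CH^3n^5(p+\log n)$.
\item[(b)] If it has score precision $p$, then $\rk(f)\le(2^pHn)^C$.
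\end{enumerate}
\end{theorem}

Together with \eqref{eq:forster}, the two theorems give our main lower bound.

\begin{corollary}\label{cor:main}
There is a constant $c>0$ such that the following holds for all large even $n$.
A layer that computes $\IP_n$ with a linear readout has at least $2^{cn}$ heads, provided that it satisfies one of these conditions:
\begin{itemize}
\item its weight precision is at most $2^{cn}$;
\item its score precision is at most $cn$;
\item it computes $\IP_n$ $\delta$-stably for $\delta=\exp(-2^{cn})$.
\end{itemize}
\end{corollary}

Other sign-rank bounds transfer in the same way.
For example, Razborov and Sherstov~\cite{rs} proved that the matrix of $\bigwedge_{i\le k}\bigvee_{j\le k^2}(x_{ij}\wedge y_{ij})$ has sign-rank $2^{\Omega(k)}$.
So a read-once formula of depth three needs $2^{\Omega(n^{1/3})}$ heads at polynomial weight precision.

Theorems~\ref{thm:stable} and~\ref{thm:exact} are proved in Sections~\ref{sec:stable} and~\ref{sec:exact}.

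\subsection{One layer versus several layers}

\begin{theorem}\label{thm:depth}
For every even $n$, the function $\IP_n$ is computed by a three-layer network with one head per layer.
It is also computed by a two-layer network with $n/2$ heads in the first layer and one head in the second.
Both networks have dimension $n+5$, and their parameters are integers with $O(\log n)$ bits.
\end{theorem}

By Corollary~\ref{cor:main}, a single layer cannot replace either network unless its number of heads or its weight precision is exponential.

\subsection{A characterization of one layer}

Let $\asize(f)$ be the least positive integer $s$ such that at most $s$ heads of weight precision $s$ compute $f$ with a linear readout.
Let $\psize(f)$ be the least positive integer $s$ such that a real combination of at most $s$ product functions of precision $s$ sign-represents $f$.
The latter is tensor sign-rank with precision counted.

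\begin{theorem}\label{thm:char}
For every $f\colon\{0,1\}^n\to\{-1,1\}$,
\[
\psize(f)\le(n\asize(f))^C
\qquad\text{and}\qquad
\asize(f)\le(n\psize(f))^C .
\]
The second bound is achieved with additive heads.
\end{theorem}

Theorems~\ref{thm:depth} and~\ref{thm:char} are proved in Section~\ref{sec:constructions}.

\section{Proof of Theorem~\ref{thm:stable}}\label{sec:stable}

We first treat a single head, and then combine the heads with the readout.

\subsection{Powers of the normalizer}

The next lemma is Saxena's duality trick~\cite{saxena}, with a bound on the precision.

\begin{lemma}\label{lem:powers}
Fix a head and an integer $K\ge n+1$.
There are $(n+1)K$ product functions whose span contains $1,Z,\dots,Z^{K-1}$.
If the head has weight precision $p$, they can be chosen with precision at most $CK(p+\log K)$.
\end{lemma}

\begin{proof}
Let $E(t):=\sum_{k<K}t^k/k!$ and
\[
G_t(x):=\prod_{j=0}^n E\bigl(t\,w_{(j,x_j)}\bigr).
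\]
This is a polynomial in $t$ of degree less than $(n+1)K$.
It agrees with $\exp(tZ(x))$ modulo $t^K$, so its coefficient of $t^k$ is $Z(x)^k/k!$ for $k<K$.
By interpolation, every coefficient is a linear combination of $G_0,G_1,\dots,G_{(n+1)K-1}$, with multipliers that do not depend on $x$.

Drop the factor $j=0$, which is a positive constant, and multiply each other factor by $K!$.
This gives product functions with the same span.
If the weights are integers in $[1,2^p]$, each factor is a positive integer at most $K!\cdot K\cdot((n+1)K2^p)^K$.
\end{proof}

\subsection{Product representation of a head}

\begin{lemma}\label{lem:head}
Fix a head and $0<\epsilon\le1/2$, and let $K:=\lceil(n+1)\ln(2(n+1)/\epsilon)\rceil$.
There are functions $\tilde\alpha_\omega\colon\{0,1\}^n\to\R$, for $\omega\in\Gamma$, with the following properties.
\begin{enumerate}
\item[(i)] For each $x$, one can raise a single score by at most $\epsilon$ so that the attention probabilities at $x$ become $(\tilde\alpha_\omega(x))_{\omega\in\Gamma}$.
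\item[(ii)] $|\tilde\alpha_\omega(x)-\alpha_\omega(x)|\le\epsilon$ for all $x$ and $\omega$.
\item[(iii)] All $\tilde\alpha_\omega$ lie in the span of one set of at most $4(n+1)^3K$ product functions.
If the head has weight precision $p$, these have precision at most $CK(p+\log K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order $\Gamma$ by decreasing weight, breaking ties arbitrarily.
The \emph{leader} of $x$ is the first $\ell\in\Gamma$ with $\one_\ell(x)=1$.
The indicator that $\ell$ is the leader is
\[
\chi_\ell:=\one_\ell\prod_{\omega\text{ before }\ell}(1-\one_\omega),
\]
a product function with factors in $\{0,1\}$.
For each $\ell$, define
\[
r_\ell:=1-\frac{Z}{(n+1)w_\ell},
\qquad
P_\ell:=\frac1{(n+1)w_\ell}\sum_{k=0}^{K-1}r_\ell^k=\frac{1-r_\ell^K}{Z}.
\]
Thus $P_\ell$ is a polynomial in $Z$ of degree less than $K$.
For an input $x$ with leader $\ell$, put
\[
\tilde\alpha_\omega(x):=w_\omega\one_\omega(x)P_\ell(x)\quad(\omega\ne\ell),
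\qquad
\tilde\alpha_\ell(x):=1-\sum_{\omega\ne\ell}\tilde\alpha_\omega(x).
\]

Fix such an $x$ and omit it from the notation.
Since $w_\ell\le Z\le(n+1)w_\ell$, we have $0\le r_\ell\le1-1/(n+1)$.
The choice of $K$ gives
\begin{equation}\label{eq:tail}
0\le r_\ell^K\le\frac{\epsilon}{2(n+1)}\le\frac12 .
\end{equation}
Let $\tilde Z:=1/P_\ell$.
By \eqref{eq:tail},
\[
0\le\tilde Z-Z=\frac{Z\,r_\ell^K}{1-r_\ell^K}\le2(n+1)w_\ell\,r_\ell^K\le\epsilon w_\ell .
\]
Increase $w_\ell$ by $\tilde Z-Z$, which raises $s_\ell$ by at most $\ln(1+\epsilon)\le\epsilon$.
The normalizer at $x$ becomes $\tilde Z$, so each $\omega\ne\ell$ receives probability $\tilde\alpha_\omega$.
The leader receives the remaining probability, which is $\tilde\alpha_\ell$.
This proves (i).

For $\omega\ne\ell$ we have $\alpha_\omega-\tilde\alpha_\omega=r_\ell^K\alpha_\omega$.
Summing gives $\tilde\alpha_\ell-\alpha_\ell=r_\ell^K(1-\alpha_\ell)$.
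So (ii) follows from \eqref{eq:tail}.

For (iii), write $\tilde\alpha_\omega=\sum_\ell\chi_\ell\tilde\alpha_\omega$ and use $\chi_\ell=\chi_\ell\one_\ell$.
This expresses $\tilde\alpha_\omega$ as a linear combination of the functions $\chi_\ell\one_{\omega'}Z^k$ with $\ell,\omega'\in\Gamma$ and $k<K$.
Expand each $Z^k$ by Lemma~\ref{lem:powers}.
We obtain at most $(2n+1)^2(n+1)K$ product functions, and multiplication by $\chi_\ell\one_{\omega'}$ does not increase their precision.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Apply Lemma~\ref{lem:head} to each head with $\epsilon=\delta$, and set
\[
\tilde z(x):=\sum_{h=1}^H\sum_{\omega\in\Gamma}\tilde\alpha^{(h)}_\omega(x)\,v^{(h)}_\omega .
\]
By (i), for each $x$ the vector $\tilde z(x)$ is the output at $x$ of a layer whose scores have been changed by at most $\delta$.
That layer depends on $x$, but every such layer computes $f$.
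Hence $g(\tilde z)$ sign-represents $f$.

By (iii), all coordinates of $\tilde z$ lie in the span of the same $R\le4H(n+1)^3K$ product functions, whatever the dimension $d$.
So $g(\tilde z)$ is a linear combination of products of at most $D$ of them.
There are at most $(R+1)^D$ such products, and $K=O(n\log(n/\delta))$.
The claim about $\IP_n$ follows from \eqref{eq:forster}.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

We keep the attention probabilities and replace the values and the readout, so as to gain a margin that survives Lemma~\ref{lem:head}.

\subsection{Margins from volumes}

The following is a form of the weight bound of Muroga, Toda, and Takasu~\cite{mtt}.

\begin{lemma}\label{lem:margin}
Let $\Phi$ be a matrix with rows indexed by $\{0,1\}^n$, with $M$ columns, and with entries in $[-1,1]$.
Suppose every non-zero minor of $\Phi$ has absolute value at least $\Delta\in(0,1]$.
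If a vector in the column space of $\Phi$ sign-represents $f$, then there is $c\in\R^M$ with
\[
f(x)(\Phi c)(x)\ge1\quad\text{for all }x,
\qquad
\|c\|_1\le M^{M+1}/\Delta .
\]
\end{lemma}

\begin{proof}
Keep $r$ columns that form a basis of the column space, and give the other columns coefficient zero.
The polyhedron $\{c\in\R^r: f(x)(\Phi c)(x)\ge1\text{ for all }x\}$ is non-empty, by scaling.
It contains no line because the columns are independent, so it has a vertex.
The vertex solves a system whose matrix is a non-singular $r\times r$ submatrix of $\Phi$ and whose right-hand side has entries $\pm1$.
By Cramer's rule and Hadamard's inequality, each coordinate has absolute value at most $r^{r/2}/\Delta$.
\end{proof}

\subsection{Volumes of attention probabilities}

For a layer of $H$ heads, let $\Phi$ have one column $\alpha^{(h)}_\omega$ for each $h\in[H]$ and $\omega\in\Gamma$.
It has $M:=H(2n+1)$ columns.
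Let $Q:=\prod_hZ^{(h)}$ be the common denominator used in~\cite{hx}.
Multiplying row $x$ by $Q(x)$ gives a matrix $\Psi$ with entries
\begin{equation}\label{eq:psi}
w^{(h)}_\omega\one_\omega(x)\prod_{h'\ne h}Z^{(h')}(x).
\end{equation}

\begin{lemma}\label{lem:volume}
Every non-zero minor of $\Phi$ has absolute value at least some $\Delta\in(0,1]$, where
\begin{enumerate}
\item[(a)] $\log(1/\Delta)\le HM(p+\log(n+1))$ if the layer has weight precision $p$;
\item[(b)] $\log(1/\Delta)\le(2^pHn)^C$ if the layer has score precision $p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (a)]
The entries \eqref{eq:psi} are integers, so a non-zero minor of $\Psi$ has absolute value at least one.
The corresponding minor of $\Phi$ is obtained by dividing by at most $M$ numbers $Q(x)$.
Each of them lies in $[1,((n+1)2^p)^H]$.
\end{proof}

In case (b) the weights are powers of a root of $e$, and a transcendence measure takes the place of integrality.
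That proof is in Appendix~\ref{app:scores}.

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A linear readout of the layer lies in the column space of $\Phi$.
This includes its constant term, because $\sum_\omega\alpha^{(1)}_\omega=1$.
Take $\Delta$ from Lemma~\ref{lem:volume} and $c$ from Lemma~\ref{lem:margin}.
Apply Lemma~\ref{lem:head} to each head with $\epsilon:=\Delta/(2M^{M+1})$.
By (ii),
\[
f(x)\sum_{h,\omega}c_{h,\omega}\,\tilde\alpha^{(h)}_\omega(x)\ge1-\epsilon\|c\|_1\ge\frac12
\qquad\text{for all }x .
\]
By (iii), $\rk(f)\le4H(n+1)^3K$, where
\[
K=O\bigl(n(M\log M+\log(1/\Delta))\bigr).
\]
Lemma~\ref{lem:volume} gives $K=O(H^2n^2(p+\log n))$ in case (a), and $K\le(2^pHn)^{O(1)}$ in case (b).
\end{proof}

\section{Proofs of Theorems~\ref{thm:depth} and~\ref{thm:char}}\label{sec:constructions}

We give three constructions of heads and then assemble them.

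\subsection{Conjunctions and table lookup}

\begin{lemma}\label{lem:and}
Fix $S\subseteq[n]$ and $\lambda>0$.
Let $s_{(0,0)}:=0$, and for $j\in[n]$ let
\[
s_{(j,b)}:=\begin{cases}\lambda-2\lambda b&\text{if }j\in S,\\ -\lambda-2\lambda b&\text{if }j\notin S.\end{cases}
\]
Then $|\alpha_{(0,0)}(x)-\prod_{j\in S}x_j|\le ne^{-\lambda}$ for all $x$.
If each score is changed by at most $1/2$, the error is at most $ne^{1-\lambda}$.
\end{lemma}

\begin{proof}
If $x_j=1$ for all $j\in S$, every input position has score at most $-\lambda$, so $1-\alpha_{(0,0)}\le ne^{-\lambda}$.
Otherwise some position has score $\lambda$, so $\alpha_{(0,0)}\le e^{-\lambda}$.
The perturbation changes each difference of scores by at most one.
\end{proof}

The next lemma is the familiar way to select a position with a quadratic score; see, for example,~\cite{bklp}.

\begin{lemma}\label{lem:lookup}
Let $t\in\{0,\dots,n\}$, $|y-t|\le1/4$, and $e^\lambda>n$.
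Give each position $j\in\{0,\dots,n\}$ the score $2\lambda(2jy-j^2)$ and the value $(-1)^j$.
Then the softmax average of the values has sign $(-1)^t$.
\end{lemma}

\begin{proof}
The score equals $2\lambda(y^2-(j-y)^2)$.
For $j\ne t$ we have $(j-y)^2-(t-y)^2\ge9/16-1/16=1/2$.
So position $t$ leads every other position by at least $\lambda$, and its probability is at least $1/(1+ne^{-\lambda})>1/2$.
\end{proof}

\subsection{Realizing an exponential with attention heads}

\begin{lemma}\label{lem:exp}
Let $L(x)=\sum_{j=1}^n\ell_jx_j$ with $0<\ell_j\le2/n$, and let $K\ge\max\{n,4\}$ be an integer.
There are $K$ additive heads, with scalar values and weight precision $2K$, whose sum differs from $e^{L(x)}$ by at most $(e^3n+2e^{12})2^{-K}$ for every $x$.
\end{lemma}

\begin{proof}
Let $\rho_j:=\lceil2^K\ell_j\rceil$ and $\tilde L(x):=2^{-K}\sum_j\rho_jx_j$.
Then $0\le L\le\tilde L\le3$ and $|e^{\tilde L}-e^L|\le e^3n2^{-K}$.

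Let $a_i:=K+i$ for $i\in[K]$, and let $B(t):=\prod_{i=1}^K(1+t/a_i)$.
Let $A(t)$ be the Taylor polynomial of order $K-1$ of $e^tB(t)$ at zero.
On the complex circle $|t|=6$ we have $|e^tB(t)|\le e^6(1+6/K)^K\le e^{12}$.
For $t\in[0,3]$, Cauchy's estimate and $B(t)\ge1$ give
\[
\Bigl|e^t-\frac{A(t)}{B(t)}\Bigr|\le e^{12}\sum_{k\ge K}2^{-k}=2e^{12}2^{-K}.
\]
The roots of $B$ are distinct and $\deg A<K$.
So $A(t)/B(t)=\sum_{i=1}^K\beta_i/(a_i+t)$ for some real $\beta_i$.

Give head $i$ the weights $w_{(j,b)}:=2^b\rho_j$ for $j\in[n]$, and $w_{(0,0)}:=2^Ka_i-\sum_j\rho_j$.
Since $\sum_j\rho_j\le3\cdot2^K$, these are integers in $[1,2^{2K}]$.
The normalizer is $2^K(a_i+\tilde L(x))$.
Set $v_{(0,0)}:=2^K\beta_i/w_{(0,0)}$ and set all other values to zero.
The head then outputs $\beta_i/(a_i+\tilde L(x))$.
\end{proof}

\subsection{Finishing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
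Let $m:=n/2$, $t:=\sum_{i=1}^mx_ix_{m+i}$, and $\lambda:=\lceil\ln(4n^2)\rceil$.
The state at position $j$ consists of the one-hot encoding of $j$, the bit $x_j$, and three registers $a_j,y_j,o_j$ that start at zero.
Any function of $(i,j)$ is a bilinear function of the states $z_i$ and $z_j$.
So are $x_j$ and $jy_i$.
All scores below are integer combinations of these.

The three-layer network works as follows.
\begin{enumerate}
\item Position $i\in[m]$ uses the scores of Lemma~\ref{lem:and} with $S=\{i,m+i\}$, and the other positions use $S=\emptyset$.
The value of position $j$ is the indicator of $j=0$, and the result is written to register $a$.
Then all $a_i$ lie in $[0,1]$, and $|a_i-x_ix_{m+i}|\le ne^{-\lambda}$ for $i\in[m]$.
\item Position $j$ receives score $\lambda$ if $j\in[m]$ and score $0$ otherwise.
Its value is $ma_j$, and the result is written to register $y$.
The positions outside $[m]$ have total probability at most $2e^{-\lambda}$.
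Hence $|y_0-t|\le m(n+2)e^{-\lambda}\le n^2e^{-\lambda}\le1/4$.
\item Position $i$ uses the scores and values of Lemma~\ref{lem:lookup} with $y=y_i$, and the result is written to register $o$.
\end{enumerate}
By Lemma~\ref{lem:lookup}, the sign of $o_0$ is $(-1)^t=\IP_n(x)$.

For the two-layer network, replace the first two layers by one layer of $m$ heads.
Head $i$ uses Lemma~\ref{lem:and} with $S=\{i,m+i\}$ and adds $\alpha_{(0,0)}$ to register $y$.
Then $|y_0-t|\le mne^{-\lambda}\le1/4$, and the last layer works as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
For the first bound, follow the proof of Theorem~\ref{thm:exact}(a) with $H,p\le\asize(f)$.
There $K$ is polynomial in $n$ and $\asize(f)$.
By Lemma~\ref{lem:head}(iii), so are the number of product functions and their precision.

For the second bound, let $s:=\psize(f)$.
Form the matrix whose columns are the given product functions divided by $2^{sn}$.
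Its entries lie in $[-1,1]$, and its non-zero minors have absolute value at least $2^{-s^2n}$.
By Lemma~\ref{lem:margin}, some combination $F$ of the product functions satisfies $fF\ge1$ and has coefficients of total absolute value at most $s^{s+1}2^{s^2n}$.

For one of these functions $\pi=\prod_ju_j(x_j)$, define
\[
\pi_\lambda(x):=\prod_{j=1}^n\bigl(u_j(x_j)+\lambda(n+x_j)\bigr).
\]
This is a polynomial of degree $n$ in $\lambda$, and $\pi_0=\pi$.
Lagrange interpolation writes $\pi$ as a combination of the $\pi_\lambda$ with $\lambda\in\{2^{s+2},\dots,2^{s+2}+n\}$.
The coefficients have absolute value at most $(2^{s+2}+n)^n$.

For these $\lambda$ we have $|u_j(b)|\le\lambda/4$.
So the $j$-th factor is at least $3\lambda n/4$ when $x_j=0$, and it grows by an amount in $[\lambda/2,3\lambda/2]$ when $x_j=1$.
The ratio of its two values therefore lies in $(1,1+2/n]$.
Hence $\pi_\lambda(x)=\pi_\lambda(0)e^{L(x)}$, where $L$ is as in Lemma~\ref{lem:exp} and $0<\pi_\lambda(0)\le(2\lambda n)^n$.

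Altogether, $F$ is a combination of at most $s(n+1)$ such exponentials.
Its coefficients have total absolute value at most $2^T$, for a positive integer $T\le(ns)^{O(1)}$.
Apply Lemma~\ref{lem:exp} to each exponential with $K:=T+n+20$, and absorb the coefficients into the values.
The total error is at most $2^T(e^3n+2e^{12})2^{-K}<1$.
So the sum of at most $s(n+1)K$ additive heads of weight precision $2K$ sign-represents $f$.
\end{proof}

\section{Discussion}

The main limitation of Corollary~\ref{cor:main} is its hypothesis on precision.
We have not proved a superlinear lower bound for layers with unrestricted real weights.
Theorem~\ref{thm:stable} does constrain such layers: if $\IP_n$ is computed by at most $2^{n/8}$ heads with a linear readout, then some change of the scores by at most $\exp(-2^{n/8-O(\log n)})$ makes the layer fail.
We expect that no such layer exists for large $n$ with $2^{o(n)}$ heads, but our approximation does not control cancellation at that scale.

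Positivity of the denominators is essential.
If $L$ is an integer affine function, then $\epsilon/(L+\epsilon)$ is within $2\epsilon$ of the indicator of $L=0$ for $0<\epsilon\le1/2$.
So polynomially many ratios with sign-changing denominators, at polynomial precision, can sign-represent a decision list of polynomially many equalities.
Chattopadhyay and Mande~\cite{cm} showed that such a list can have sign-rank $2^{\Omega(n^{1/4})}$.
The analogue of Theorem~\ref{thm:exact}(a) is therefore false for general sums of ratios of affine functions.

Our readouts are polynomials.
A single head with uniform attention can copy the whole input into its output.
So a lower bound against a neural network readout, in unrestricted dimension, would already be a lower bound for that class of networks.

\appendix

\section{Inner product with a polynomial readout}\label{app:upper}

\begin{proposition}
For every even $n$ and every $D\ge1$, a layer of at most $D\,2^{\lceil n/(2D)\rceil}$ additive heads computes $\IP_n$ $\frac12$-stably with the readout $g(z)=z_1\cdots z_D$.
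\end{proposition}

\begin{proof}
Let $m:=n/2$.
Split $[m]$ into sets $G_1,\dots,G_D$, possibly empty, of size at most $\lceil m/D\rceil$.
Then $\IP_n$ is the product over $k\in[D]$ of the $\pm1$-valued functions
\[
\prod_{i\in G_k}(1-2x_ix_{m+i})=\sum_{T\subseteq G_k}(-2)^{|T|}\prod_{i\in T}x_ix_{m+i}.
\]
For each $k$ and $T\subseteq G_k$, take the head of Lemma~\ref{lem:and} with $S=T\cup(m+T)$.
Let its value at $(0,0)$ be $(-2)^{|T|}$ times the $k$-th coordinate vector of $\R^D$, and let its other values be zero.
After any change of the scores by at most $1/2$, coordinate $k$ of the output is within $3^mne^{1-\lambda}$ of the displayed function.
For large $\lambda$ this error is less than one, so every coordinate has the correct sign.
\end{proof}

\section{Deferred proof for score precision}\label{app:scores}

The \emph{length} of a polynomial is the sum of the absolute values of its coefficients.
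It is subadditive and submultiplicative.
We use the transcendence measure for $e$ of Nesterenko and Waldschmidt~\cite{nw}: there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:nw}
|R(e)|\ge\exp\bigl(-C_0k^2(k+\ln\Lambda)\bigr)
\end{equation}
for every non-zero integer polynomial $R$ of degree at most $k$ and length at most $\Lambda$, where $k\ge1$ and $\Lambda\ge3$.

\begin{proof}[Proof of Lemma~\ref{lem:volume}(b)]
Let $q:=2^p$ and $\xi:=e^{1/q}$.
Add $q$ to every score, which does not change $\Phi$.
Every weight is now $\xi^a$ for an integer $a\in[0,2q^2]$.
So each entry \eqref{eq:psi} is the value at $\xi$ of an integer polynomial of degree at most $2Hq^2$ and length at most $(n+1)^H$.
A non-zero minor of $\Psi$ therefore equals $P(\xi)$ for a non-zero integer polynomial $P$ with
\[
\deg P\le k:=2MHq^2,
\qquad
\operatorname{length}(P)\le\Lambda:=M!\,(n+1)^{HM}.
\]

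Consider the product $\prod_\zeta P(\zeta t)$ over all complex $q$-th roots of unity $\zeta$.
Its coefficients are algebraic integers fixed by Galois conjugation, so they are integers.
It is unchanged when $t$ is multiplied by a $q$-th root of unity.
Hence it equals $R(t^q)$ for a non-zero integer polynomial $R$ of degree at most $k$ and length at most $\Lambda^q$.

At $t=\xi$ the product is $R(e)$, and each factor has absolute value at most $\Lambda\xi^k$.
By \eqref{eq:nw},
\[
|P(\xi)|\ge\frac{|R(e)|}{\Lambda^qe^k}\ge\exp\bigl(-(C_0+1)k^2(k+q\ln\Lambda)\bigr).
\]
The corresponding minor of $\Phi$ is $P(\xi)$ divided by at most $M$ numbers $Q(x)$, each in $[1,((n+1)e^{2q})^H]$.
The claim follows because $M$, $k$, and $\ln\Lambda$ are bounded by polynomials in $q$, $H$, and $n$.
\end{proof}

\end{document}
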